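\documentclass[12pt]{article}
\usepackage{amsmath,amsfonts}
\usepackage[margin=1in]{geometry}
\usepackage[ruled,vlined]{algorithm2e}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\Var}{\mathrm{Var}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\N}{\mathcal N}
\def\T{{\mathrm{\scriptscriptstyle T}}}
\def\me{\mathrm e}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
{\Large Hamiltonian Assisted Metropolis Sampling That Is Rejection-Free\\[.05in] for Normal Targets with Unknown Variance}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Hamiltonian assisted Metropolis sampling (HAMS) satisfies generalized detailed balance for any target, and never rejects if the target is normal with a variance specified in advance. We remove the need to know this variance. Our algorithm is explicit, uses one gradient per iteration, and satisfies generalized detailed balance for any differentiable target. It is rejection-free simultaneously for all normal targets whose precision lies below a stability threshold. The construction uses a kinetic energy defined through the potential itself. For a normal target in dimension $k$ with condition number $\kappa$, the algorithm mixes in $O(\sqrt\kappa\log k)$ iterations, whereas HAMS can require order $\sqrt\kappa\,k^{1/6}$ iterations under any tuning. For a smooth log-concave target with Poincar\'e constant $1/m$, it mixes from a warm start in $\tilde O(\sqrt\kappa+\delta/m)$ iterations, where $\delta$ measures how much the Hessian varies. Given $\delta$, the dimension enters only logarithmically.

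\section{Introduction}

Markov chain Monte Carlo (MCMC) is the standard tool for drawing from a density $\pi(x)\propto\exp\{-U(x)\}$ when only the potential $U$ and its gradient can be evaluated. A typical algorithm discretizes a continuous dynamics and corrects the error by a Metropolis step. In high dimensions, this correction is what limits the step size. If a momentum is carried from one iteration to the next (Horowitz, 1991; Bussi and Parrinello, 2007), each rejection also reverses the direction of travel. It is therefore natural to ask that a sampler never reject when the target is normal.

Song and Tan (2020) designed HAMS with this aim. Their main result (Propositions 1--3 and Corollary 1) is that an explicit irreversible sampler, with one gradient per iteration, can have two properties at once: generalized detailed balance for every target, and no rejections for $\N(0,I)$. Preconditioning replaces $I$ by a given matrix $\Sigma$. The second property thus covers a single variance matrix, which the user must supply. They left open a quantitative comparison of samplers with and without this property.

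This article has three contributions. First, we construct a target-adapted algorithm, HAMS-T, which keeps generalized detailed balance and the single gradient evaluation, and is rejection-free for {\it every} normal target in its stability range (Theorem~\ref{thm1}). No matrix is supplied, estimated or factorized, no equation is solved, and the draws need no reweighting. On normal targets it converges at the accelerated rate of the heavy-ball method (Corollary~\ref{cor1}). Second, we show that the benefit is stable beyond normality, by a mixing bound for log-concave targets in which the dimension is replaced by the variation of the Hessian (Theorem~\ref{thm2}). Third, extending a bound of Bou-Rabee (2026), we show that no tuning of the original HAMS achieves either rate (Proposition~\ref{prop1}). All proofs are in the Supplement.

\vspace{.1in}\textbf{Notation.}
The potential $U$ is continuously differentiable on $\mathbb R^k$, and $\me^{-U}$ is integrable. Write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_F$ for the Frobenius norm. Symmetric matrices and operators are ordered as quadratic forms. The total variation distance between the law of $x_n$ and $\pi$ is $\TV(x_n,\pi)$. The symbol $\tilde O$ hides logarithmic factors, and $C$ is a universal constant which may change from line to line.

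\section{Related methods}\label{sec:review}

Let $(x_0,u_0)$ be the current position and momentum, $(x^*,u^*)$ a proposal, and $(x_1,u_1)$ the next state. The momentum in HAMS is standard normal, and an iteration has the following form.

\vspace{.05in}\textit{Hamiltonian assisted Metropolis sampling} (HAMS).
\begin{itemize}
\item Compute $x^*=x_0-a_1\nabla U(x_0)+a_2u_0+Z_1$, with $Z_1\sim\N(0,(2a_1-a_1^2-a_2^2)I)$, and a momentum $u^*$ which is linear in $u_0$, $\nabla U(x_0)$, $\nabla U(x^*)$ and the noises.
\item Move to $(x^*,u^*)$ with a generalized Metropolis--Hastings probability, and otherwise to $(x_0,-u_0)$.
\end{itemize}
Song and Tan (2022) computed its acceptance rate for a univariate normal target whose variance is not 1, and chose the tuning to reduce the resulting rejections.

The samplers known to us which are rejection-free for normal targets fall into three groups. The first needs the variance in advance, and includes HAMS and the Crank--Nicolson algorithms of Cotter et al.\ (2013). The second handles an unknown variance by solving an implicit equation at each iteration (e.g., Dobson et al., 2026), or by factorizing the Hessian (e.g., Martin et al., 2012). The third moves along one line at a time, as in Gibbs sampling, and needs at least $k$ iterations from a fixed start. Shadow Hamiltonian methods (Izaguirre and Hampton, 2004) also reduce rejections, but they change the distribution of $x$ and require reweighting.

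We next recall mixing bounds for $mI\le\nabla^2U\le LI$, with $\kappa=L/m$. From a warm start, the Metropolis-adjusted Langevin algorithm (MALA) has minimax cost $\kappa\sqrt k$ up to logarithms (Wu et al., 2022). Hamiltonian Monte Carlo with random trajectory lengths costs $\tilde O(\sqrt\kappa\,k^{1/4})$ on normal targets (Apers et al., 2024). For Metropolized underdamped Langevin sampling with a persistent uniform variable, Bou-Rabee (2026) obtained $\tilde O(\sqrt{\kappa k})$ plus a third-derivative term; see also Oberd\"orster (2026). The event-driven proximal samplers of Chen et al.\ (2026a) and Yuan et al.\ (2026) cost $\tilde O(\sqrt\kappa\,k^{1/4})$ from a warm start on the whole class. All these bounds remain polynomial in $k$ for normal targets. Smaller powers of $k$ have been obtained without the $\sqrt\kappa$ dependence (Chen et al., 2026b; OpenAI, 2026). Finally, Krylov methods sample a normal target with $O(\sqrt\kappa\log k)$ gradients, and order $\min(\sqrt\kappa,k)$ are necessary (Chewi et al., 2024), but such methods are not valid for other targets.

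\section{Proposed Method}

\subsection{Construction of the momentum distribution}

We begin with an obstruction. If a proposal is formed from finitely many gradient evaluations and fixed linear combinations, then on the target $\N(0,\omega^{-1})$ its coefficients are polynomials in $\omega$.

\begin{lem}\label{lem1}
Suppose that a sampler leaves $\pi(x)\N(u|0,I)$ invariant, and that for $\pi=\N(0,\omega^{-1})$ it proposes $x^*=\alpha(\omega)x_0+b(\omega)^\T(u_0^\T,\zeta^\T)^\T$. Here $\zeta$ is an independent standard normal vector, $\alpha$ is a polynomial, and $b$ is a nonzero vector of polynomials. Then the sampler is rejection-free for only finitely many $\omega$.
\end{lem}

Within this class, the momentum distribution must therefore depend on the target. Consider the ABOBA discretization of Langevin dynamics (Leimkuhler and Matthews, 2013), with half step $\epsilon>0$ and carryover $c\in[0,1)$:
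\begin{equation}\label{eq:prop}
y=x_0+\epsilon u_0,\quad g=\epsilon\nabla U(y),\quad u^*=cu_0-(1+c)g+\sqrt{1-c^2}\,\zeta,\quad x^*=y+\epsilon u^*,
\end{equation}
where $\zeta\sim\N(0,I)$. For a normal target with precision $\Omega$, this recursion is known to give the correct stationary distribution for $x$, while $u$ has precision $I-\epsilon^2\Omega$. Metropolized versions with a standard normal momentum (Song and Tan, 2022) reject because of this discrepancy in an auxiliary variable.

We instead adopt the perturbed momentum distribution. Although $\Omega$ is unknown, its quadratic form is a second difference of $U$ about any point. Fix an anchor $\bar x\in\mathbb R^k$ and a number $\theta\in(0,1)$, and define
\begin{gather}
V(w)=\tfrac12\{U(\bar x+w)+U(\bar x-w)\}-U(\bar x),\nonumber\\
K(u)=\max\left\{\tfrac12|u|^2-V(\epsilon u),\ \tfrac\theta2|u|^2\right\}.\label{eq:K}
\end{gather}
The function $K$ is even, and $\me^{-K}$ is integrable for any $U$. Our augmented target is
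\begin{equation}\label{eq:aug}
\pi(x,u)=\pi(x)q(u)\propto\exp\{-H(x,u)\},\qquad H(x,u)=U(x)+K(u).
\end{equation}
Because the anchor is fixed, the normalizing constant of $q$ does not involve $x$. Hence the marginal density of $x$ is exactly $\pi(x)$, and no determinant has to be computed.

\subsection{HAMS-T: a target-adapted algorithm}

Combining (\ref{eq:prop}) and (\ref{eq:aug}) in the generalized Metropolis--Hastings framework of Song and Tan (2020) gives Algorithm~\ref{alg1}. An iteration takes one gradient, three new values of $U$, and $O(k)$ arithmetic operations.

\begin{algorithm}[t]
Initialize $x_0,u_0$\\
\For{$n=0,1,2,\ldots$}{
Draw $\zeta\sim\N(0,I)$, and compute $y=x_n+\epsilon u_n$ and $g=\epsilon\nabla U(y)$\\
Propose $u^*=cu_n-(1+c)g+\sqrt{1-c^2}\,\zeta$ and $x^*=y+\epsilon u^*$\\
$\rho=\exp\{H(x_n,u_n)-H(x^*,u^*)+\frac12|u^*+g|^2-\frac12|u_n-g|^2\}$\\
Set $(x_{n+1},u_{n+1})=(x^*,u^*)$ with probability $\min(1,\rho)$, and $(x_n,-u_n)$ otherwise
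}
\caption{HAMS-T}\label{alg1}
\end{algorithm}

\begin{thm}\label{thm1}
Let $\epsilon>0$, $c\in[0,1)$, $\theta\in(0,1)$ and $\bar x\in\mathbb R^k$ be arbitrary.
\begin{itemize}
\item[(i)] For any target, HAMS-T satisfies generalized detailed balance: if $(x_0,u_0)\sim\pi(x,u)$, then $(x_0,u_0,x_1,u_1)$ and $(x_1,-u_1,x_0,-u_0)$ have the same distribution. In particular, $\pi(x,u)$ is stationary.
\item[(ii)] HAMS-T accepts every proposal if and only if $\pi(x)$ is $\N(\mu,\Omega^{-1})$ for some $\mu$ and some $\Omega$ with $\epsilon^2\Omega\le(1-\theta)I$.
\end{itemize}
\end{thm}

The recursion (\ref{eq:prop}) is unstable when $\epsilon^2\Omega$ has an eigenvalue above 1. As $\theta\to0$, part (ii) therefore covers the whole range $\epsilon^2\Omega<I$. A preconditioner can still be used, but need not be exact. Applied to $\Sigma^{-1/2}x$, the algorithm is rejection-free for all normal targets with variance at least $\epsilon^2\Sigma/(1-\theta)$.

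The reason for (ii) is that the curvatures of $U$ and $V$ cancel once we condition on $y=x+\epsilon u$. The conditional distribution of $u$ becomes $\N(g,I)$, and the move from $u_0$ to $-u^*$ is an over-relaxation step for it (Adler, 1981). For a known quadratic form, such a cancellation underlies the data augmentation of Geman and Yang (1995), reviewed by Vono et al.\ (2022), where the auxiliary variable is redrawn at each iteration. Here it is only reflected given $x$, so that evaluating its density suffices. The same reflection, with a standard normal auxiliary variable, is used by Chen et al.\ (2026a).

\subsection{Default choices of step size and carryover}

For a normal target, the midpoints $y$ follow a noisy heavy-ball recursion. The tuning of Polyak (1964) then gives the following result.

\begin{cor}\label{cor1}
Let $\pi(x)$ be $\N(\mu,\Omega^{-1})$ with $mI\le\Omega\le LI$, and put $\kappa=L/m$. Take
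\[
\epsilon^2=\frac1{L+m},\qquad c=\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2,\qquad\theta\le\frac m{L+m},\qquad u_0=0 .
\]
Then for any $x_0$, any anchor and any $n\ge1$,
\[
\TV(x_n,\pi)\le20\Big\{\sqrt k+\sqrt{U(x_0)-U(\mu)}\Big\}\,\me^{-n/\sqrt\kappa}.
\]
\end{cor}

\section{Convergence with and without adaptation to the target}

\textbf{Log-concave targets.}
Assume that $U$ is twice continuously differentiable and that, for constants $0<m\le L$ and a matrix $S$,
\begin{align}
&0\le\nabla^2U\le LI,\qquad \Var_\pi(f)\le m^{-1}\EE_\pi|\nabla f|^2\quad\text{for all bounded }f\in C^1,\label{A1}\\
&|\{\nabla^2U(x)-\nabla^2U(x')\}w|\le|Sw|\quad\text{for all }x,x',w.\label{A2}
\end{align}
Put $\kappa=L/m$ and $\delta=\|S\|_F$. The Poincar\'e inequality in (\ref{A1}) holds, for example, if $\nabla^2U\ge mI$. Condition (\ref{A2}) is no restriction, since $S=LI$ is always allowed. Normal targets have $\delta=0$. The algorithm does not use $S$.

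The momentum density $q$ is now non-normal, so we specify how to draw $u_0$. With $J=\lceil\log(2k)\rceil$, $v_0=0$ and independent $\zeta_j\sim\N(0,I)$, let
\begin{equation}\label{eq:init}
v_{j+1}=\epsilon\nabla V(\epsilon v_j)+\sqrt2\,\zeta_j\quad(0\le j\le J),\qquad u_0=(v_J+v_{J+1})/2 .
\end{equation}
This is the overdamped scheme of Leimkuhler and Matthews (2013) applied to $q$. It costs $2J$ gradients.

\begin{thm}\label{thm2}
There are universal constants $c_0,C_0>0$ with the following property. Assume (\ref{A1})--(\ref{A2}). Let $x_0$ have a density $\pi_0$ with $\int\pi_0^2/\pi\le W^2$, and draw $u_0$ independently by (\ref{eq:init}). For $\tau\in(0,1)$, take any anchor, any $\theta\le3/4$, and
\begin{equation}\label{eq:tune}
\ell=C_0\log\frac{2k(\kappa+\delta/m)W}\tau,\qquad\epsilon=\min\Big\{\frac1{2\sqrt L},\ \frac{c_0\sqrt m}{\delta\ell}\Big\},\qquad c=1-\epsilon\sqrt m .
\end{equation}
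Then HAMS-T satisfies $\TV(x_n,\pi)\le\tau$ whenever
\[
n\ge C_0\Big(\sqrt\kappa+\frac{\delta\ell}m\Big)\log\frac{2W}\tau .
\]
\end{thm}

The cost is $\tilde O(\sqrt\kappa)$ in any dimension as long as $\delta\le\sqrt{Lm}$. Up to logarithms, it is below the bound $\sqrt\kappa\,k^{1/4}$ of Section~\ref{sec:review} whenever $\delta\ll\sqrt{Lm}\,k^{1/4}$. In the worst case $\delta=L\sqrt k$, it reduces to the MALA rate $\kappa\sqrt k$, and the proximal samplers are then better.

As an example, consider a latent Gaussian model $U(x)=x^\T\Omega x/2+\sum_{i\le N}h_i(x_i)$, with $\Omega\ge I$ and Bernoulli-logit observations at $N\le k$ sites. Then $0\le h_i''\le1/4$, and we can take $\delta=\sqrt N/4$ however stiff $\Omega$ is. The cost is the sum $\tilde O(\sqrt L+\sqrt N)$, instead of the product $\tilde O(\sqrt L\,k^{1/4})$, and $\Omega$ is never factorized.

\vspace{.1in}\textbf{A lower bound for HAMS.}
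Call a sampler {\it Langevin-type} if, for some $a\ge0$ and $t>0$, the following holds in stationarity: $x_0\sim\pi$, $x^*|x_0\sim\N(x_0-a\nabla U(x_0),t^2I)$, $x_1\in\{x_0,x^*\}$, and $(x_0,x_1)$ is exchangeable. Exchangeability follows from generalized detailed balance. Hence the class contains general HAMS with $0<a_1<2$, for which $a=a_1$ and $t^2=a_1(2-a_1)$. It also contains MALA, its modified version in Song and Tan (2020), and the Metropolized Bussi--Parrinello sampler.

\begin{prop}\label{prop1}
Let $k\ge3$ and $\kappa\ge2$. Let $\pi=\N(0,\Omega^{-1})$, where $\Omega$ is diagonal, its first entry is $1/\kappa$, and the others are $1$ or $1/2$, each at least $\lfloor(k-1)/2\rfloor$ times. Start any Langevin-type sampler from its stationary distribution conditioned on the first coordinate of $x$ being positive. Then
\[
\TV(x_n,\pi)\ge\frac12-\frac{Cn}{\sqrt\kappa\,k^{1/6}} .
\]
\end{prop}

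For the Bussi--Parrinello sampler, this rate is due to Bou-Rabee (2026, Proposition 2.4), whose proof also bounds the probability of an accepted crossing of a hyperplane. The extension needed here is to arbitrary $(a,t)$, which allows one variance to be matched exactly. From the same distribution of $x_0$, HAMS-T needs $O(\sqrt\kappa\log k)$ iterations by Corollary~\ref{cor1}.

\section{Conclusion}

Defining the kinetic energy through the potential extends the rejection-free property of HAMS from one variance matrix to the stability range of the proposal, at the price of two more values of $U$ per iteration. The sampler remains exact for all targets and is accelerated, with logarithmic dependence on dimension, for nearly normal ones. Several questions remain. Theorem~\ref{thm2} assumes a warm start, and we do not know whether its term $\delta/m$ is sharp or how far it can be reduced under third-derivative conditions. Our results are theoretical, and they do not imply that HAMS-T is preferable to HAMS for targets far from normal.

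\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt\parsep=1pt}
\item Adler, S.L. (1981). Over-relaxation method for the Monte Carlo evaluation of the partition function for multiquadratic actions. {\it Phys.\ Rev.\ D}, 23.
\item Aida, S. and Stroock, D. (1994). Moment estimates derived from Poincar\'e and logarithmic Sobolev inequalities. {\it Math.\ Res.\ Lett.}, 1.
\item Apers, S., Gribling, S. and Szil\'agyi, D. (2024). Hamiltonian Monte Carlo for efficient Gaussian sampling: long and random steps. {\it J.\ Mach.\ Learn.\ Res.}, 25.
\item Bakry, D. and \'Emery, M. (1985). Diffusions hypercontractives. {\it S\'em.\ Probab.\ XIX}.
\item Bou-Rabee, N. (2026). Persistence pays: Square-root condition-number dependence for Metropolis-adjusted kinetic Langevin Monte Carlo with a non-reversibly updated accept/reject uniform. arXiv:2610.35781.
\item Bou-Rabee, N. and Oberd\"orster, S. (2024). Mixing of Metropolis-adjusted Markov chains via couplings: The high acceptance regime. {\it Electron.\ J.\ Probab.}, 29.
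\item Brascamp, H.J. and Lieb, E.H. (1976). On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems. {\it J.\ Funct.\ Anal.}, 22.
\item Bussi, G. and Parrinello, M. (2007). Accurate sampling using Langevin dynamics. {\it Phys.\ Rev.\ E}, 75.
\item Chen, F., Chewi, S., Lu, J. and Zhang, M.S. (2026a). Accelerated high-accuracy sampling from a warm start via the proximal bouncy particle sampler. arXiv:2609.06905.
\item Chen, F., Chewi, S., Lu, J. and Zhang, M.S. (2026b). High-accuracy simulation of Picard HMC, part I: Gaussian cloud correction. arXiv:2609.38710.
\item Chewi, S., de Dios Pont, J., Li, J., Lu, C. and Narayanan, S. (2024). Query lower bounds for log-concave sampling. {\it J.\ ACM}, 71.
\item Cotter, S.L., Roberts, G.O., Stuart, A.M. and White, D. (2013). MCMC methods for functions: Modifying old algorithms to make them faster. {\it Statist.\ Sci.}, 28.
\item Dobson, P., Harrison, A., Klatzer, T., Roberts, G.O., Sanz-Serna, J.M. and Zygalakis, K.C. (2026). Metropolis adjusted implicit midpoint Langevin algorithm: A fully implicit ergodic MCMC method. arXiv:2611.40727.
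\item Dolbeault, J., Mouhot, C. and Schmeiser, C. (2015). Hypocoercivity for linear kinetic equations conserving mass. {\it Trans.\ Amer.\ Math.\ Soc.}, 367.
\item Dubail, B. (2026). Flow Poincar\'e inequalities for non-reversible Markov chains and application to persistent Metropolis chains. arXiv:2612.14512.
\item Geman, D. and Yang, C. (1995). Nonlinear image recovery with half-quadratic regularization. {\it IEEE Trans.\ Image Process.}, 4.
\item Horowitz, A.M. (1991). A generalized guided Monte Carlo algorithm. {\it Phys.\ Lett.\ B}, 268.
\item Izaguirre, J.A. and Hampton, S.S. (2004). Shadow hybrid Monte Carlo: an efficient propagator in phase space of macromolecules. {\it J.\ Comput.\ Phys.}, 200.
\item Leimkuhler, B. and Matthews, C. (2013). Rational construction of stochastic numerical methods for molecular sampling. {\it Appl.\ Math.\ Res.\ Express}.
\item Martin, J., Wilcox, L.C., Burstedde, C. and Ghattas, O. (2012). A stochastic Newton MCMC method for large-scale statistical inverse problems with application to seismic inversion. {\it SIAM J.\ Sci.\ Comput.}, 34.
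\item Oberd\"orster, S. (2026). High-probability uniform mixing via Dobrushin contraction and accelerated Hamiltonian Monte Carlo. arXiv:2611.21305.
\item OpenAI (2026). Subpolynomial query complexity for well-conditioned log-concave sampling. Preprint.
\item Polyak, B.T. (1964). Some methods of speeding up the convergence of iteration methods. {\it USSR Comput.\ Math.\ Math.\ Phys.}, 4.
\item Song, Z. and Tan, Z. (2020). Hamiltonian assisted Metropolis sampling. arXiv:2005.08159.
\item Song, Z. and Tan, Z. (2022). On irreversible Metropolis sampling related to Langevin dynamics. {\it SIAM J.\ Sci.\ Comput.}, 44.
\item Vono, M., Dobigeon, N. and Chainais, P. (2022). High-dimensional Gaussian sampling: a review and a unifying approach based on a stochastic proximal point algorithm. {\it SIAM Rev.}, 64.
\item Wu, K., Schmidler, S. and Chen, Y. (2022). Minimax mixing time of the Metropolis-adjusted Langevin algorithm for log-concave sampling. {\it J.\ Mach.\ Learn.\ Res.}, 23.
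\item Yuan, B., Guo, W. and Chen, Y. (2026). Reflected proximal dynamics for accelerated high-accuracy log-concave sampling and beyond. arXiv:2610.16248.
\end{list}}

\clearpage
\setcounter{section}{0}\setcounter{equation}{0}\setcounter{lem}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}
\renewcommand{\thelem}{S\arabic{lem}}

\begin{center}{\Large Supplementary Material}\end{center}

\section{Auxiliary variable representation}\label{sec:rep}

Use the coordinates $(y,u)$ with $y=x+\epsilon u$, a change of variables with unit Jacobian. Put $g=\epsilon\nabla U(y)$, $\xi=u-g$ and $G_y=\N(g,I)$. Under (\ref{eq:aug}), the conditional distribution $\nu_y$ of $u$ given $y$ has density $p\propto\me^{-R_y}$ with respect to $G_y$, where
\begin{equation}\label{eq:R}
R_y(u)=U(y-\epsilon u)+K(u)-\tfrac12|u-g|^2 .
\end{equation}
For $u'=-u^*$, the proposal (\ref{eq:prop}) reads
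\[
u'-g=-c(u_0-g)-\sqrt{1-c^2}\,\zeta,\qquad x^*=y-\epsilon u' .
\]
Denote this kernel from $u_0$ to $u'$ by $Q$. It is self-adjoint on $L^2(G_y)$, and multiplies Hermite polynomials of degree $j$ in $\xi$ by $(-c)^j$. The ratio in Algorithm~\ref{alg1} is
\begin{equation}\label{eq:rho}
\rho=\exp\{R_y(u_0)-R_y(u')\}=p(u')/p(u_0).
\end{equation}
Hence one iteration consists of an ordinary Metropolis--Hastings update $T$ for $\nu_y$, with $y$ fixed, followed by the flip $(x,u)\mapsto(x,-u)$. The transition operator on functions is $P=TF$, where $Ff(x,u)=f(x,-u)$.

\section{Lemmas for log-concave targets}\label{sec:lemmas}

In this section we assume (\ref{A1})--(\ref{A2}) and $\theta\le3/4$. We take $(\epsilon,c)$ as in (\ref{eq:tune}), for any $\ell\ge\max\{1,\log(2k)\}$. The constant $c_0$ is sufficiently small, and the constants $C,C_1,C_2,C_3$ do not depend on it. Put
\[
\gamma=\epsilon\sqrt m=1-c\le\tfrac12,\qquad\eta=\epsilon^2\delta,\qquad\text{so that }\eta\ell\le c_0\gamma .
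\]
We construct an operator $\tilde T$ close to $T$ such that $\tilde TF$ contracts at rate of order $\gamma$. Comparing a Metropolized chain with a simpler one on a set of high probability is in the spirit of Bou-Rabee and Oberd\"orster (2024), although $\tilde T$ need not be a Markov kernel.

\subsection{Preliminaries}

Since $V(\epsilon u)\le\epsilon^2L|u|^2/2\le|u|^2/8$, we have $K(u)=|u|^2/2-V(\epsilon u)$ and $\frac34I\le\nabla^2K\le I$. Define $M_\pm=\nabla^2K(u)\pm\epsilon^2\nabla^2U(x)$. The matrix $\nabla^2V$ is an average of two Hessians of $U$. Thus, in operator norm,
\begin{equation}\label{eq:M}
\|M_+-I\|\le\eta,\qquad\tfrac12I\le M_-\le I,\qquad M_-\le M_+,
\end{equation}
and any two values of $M_-$ differ by at most $2\eta$. The negative log-density of $\nu_y$ has Hessian $M_+$. Moreover,
\begin{equation}\label{eq:gradR}
|\nabla R_y(u)|=\epsilon^2\Big|\int_0^1\{\nabla^2U(y-t\epsilon u)-\nabla^2V(t\epsilon u)\}u\,\mathrm dt\Big|\le\epsilon^2|Su| .
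\end{equation}

We use three standard inequalities for a density proportional to $\me^{-\Psi}$, where $\Psi\in C^2$ and $I/2\le\nabla^2\Psi\le2I$. For locally Lipschitz $f\in L^2$ and $s\ge2$,
\begin{align}
\Var(f)&\le\EE\{\nabla f^\T(\nabla^2\Psi)^{-1}\nabla f\},\label{BL}\\
\Var(f)&\ge(\EE\nabla f)^\T(\EE\nabla^2\Psi)^{-1}(\EE\nabla f)\quad\text{if $f$ is Lipschitz},\label{CR}\\
\|f-\EE f\|_{L^s}&\le C\sqrt s\,\|\nabla f\|_{L^s}.\label{AS}
\end{align}
The first is from Brascamp and Lieb (1976), and the second is the Cram\'er--Rao inequality. The third follows from the logarithmic Sobolev inequality (Bakry and \'Emery, 1985; Aida and Stroock, 1994). If $u$ has such a density and mean zero, then $\EE|Su|^2\le2\delta^2$ by (\ref{BL}), and hence
\begin{equation}\label{eq:Su}
\|Su\|_{L^s}\le C\delta\sqrt s .
\end{equation}

Let $\mathcal H$ be the space of mean-zero functions in $L^2(\pi(x,u))$, with norm $\|\cdot\|$. Let $\Pi=\EE(\cdot|y)$ and $\mathcal Y=\Pi\mathcal H$. On $\mathcal Y$ define
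\[
D=\Pi F,\qquad B=(1-\Pi)F,\qquad\Lambda=B^*B=1-D^2 .
\]
Here $F$ is a self-adjoint isometry, $D$ is a self-adjoint contraction of $\mathcal Y$, and $B^*=\Pi F(1-\Pi)$.

\subsection{A contraction criterion}

The next lemma is a discrete form of the modified $L^2$ method of Dolbeault et al.\ (2015). Chen et al.\ (2026a) adapted that method to a reflection followed by a conditional update, and Dubail (2026) gives a related criterion. We include a short proof of the version we need.

\begin{lem}\label{S1}
Let $\tilde T$ be self-adjoint on $\mathcal H$, with $\tilde T\Pi=\Pi$. Suppose that
\[
\Lambda\ge\gamma^2,\qquad\|\tilde T(1-\Pi)\|\le1-\gamma/2,\qquad\|(1+\tilde T)B\phi\|\le8\|\Lambda\phi\|\quad(\phi\in\mathcal Y).
\]
Then $\|(\tilde TF)^n\|^2\le2\me^{-n\gamma/136}$ on $\mathcal H$.
\end{lem}

\noindent{\it Proof.}
Define $\mathcal A(f)=\langle\Pi Ff,\Lambda^{-1}B^*f\rangle$. As $\|\Lambda^{-1/2}B^*\|\le1$, we have $|\mathcal A(f)|\le\|f\|^2/\gamma$. Write $Ff=h+w$, with $h\in\mathcal Y$ and $w\perp\mathcal Y$. Then $f^+=\tilde TFf=h+\tilde Tw$, with $\tilde Tw\perp\mathcal Y$. From $\Pi f=Dh+B^*w$ we obtain
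\[
B^*f=h-D\Pi f=\Lambda h-DB^*w,\qquad B^*f^+=B^*\tilde Tw,\qquad\Pi Ff^+=Dh+B^*\tilde Tw .
\]
Therefore
\begin{align*}
\mathcal A(f^+)-\mathcal A(f)&=-\|h\|^2+\langle(1+\tilde T)B\Lambda^{-1}Dh,w\rangle+\|\Lambda^{-1/2}B^*\tilde Tw\|^2\\
&\le-\|h\|^2+8\|h\|\|w\|+\|w\|^2\le-\tfrac12\|h\|^2+33\|w\|^2 .
\end{align*}
Also $\|f^+\|^2\le\|f\|^2-\gamma\|w\|^2/2$. The functional $\mathcal E(f)=67\|f\|^2+\gamma\mathcal A(f)$ lies between $66\|f\|^2$ and $68\|f\|^2$, and
\[
\mathcal E(f^+)\le\mathcal E(f)-\gamma\|f\|^2/2\le(1-\gamma/136)\,\mathcal E(f).
\]
Iterating proves the claim. \hfill$\Box$

\subsection{The flip is nearly linear in the momentum}

Let $Z=\epsilon\nabla U(x)+\nabla K(u)$, $\bar Z=Z-\EE(Z|y)$ and $\Gamma(y)=\Var(Z|y)$. The following estimate plays the role of Bochner's inequality.

\begin{lem}\label{S2}
We have $\Gamma\ge I/6$ and $\Lambda\ge\gamma^2$. For bounded $\phi\in\mathcal Y$, there is a function $\psi=a(y)^\T\bar Z$ such that
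\[
\|\psi\|\le\|B\phi\|,\qquad\|B\phi-\psi\|^2\le\|\Lambda\phi\|^2+2\eta^2\|B\phi\|^2 .
\]
\end{lem}

\noindent{\it Proof.}
Put $\bar M_\pm=\EE(M_\pm|y)$. For fixed $y$, the Jacobian of $Z$ in $u$ is $M_-$. By (\ref{eq:M}), (\ref{BL}) and (\ref{CR}),
\[
I/6\le\bar M_-\bar M_+^{-1}\bar M_-\le\Gamma\le\EE(M_-M_+^{-1}M_-|y)\le\bar M_- .
\]
In particular, $\Gamma\le I$ and $\Gamma\le\bar M_+$. For $|t|\le1/2$ we have $1-t\le(1+t)^{-1}\le1-t+2t^2$, and so
\begin{equation}\label{eq:jensen}
\EE(M_+^{-1}|y)\le2I-\bar M_++2\eta^2I\le\bar M_+^{-1}+2\eta^2I\le\Gamma^{-1}+2\eta^2I .
\end{equation}

Let $y'=x-\epsilon u$. The pair $(y,y')$ is exchangeable, with density proportional to
\[
\exp\Big\{-U\Big(\frac{y+y'}2\Big)-K\Big(\frac{y-y'}{2\epsilon}\Big)\Big\}.
\]
The gradient of the exponent in $y$ is $-Z/(2\epsilon)$. We have $F\phi=\phi(y')$ and $D\phi(y)=\EE\{\phi(y')|y\}$. Since $\phi$ is bounded, $Z$ grows linearly and the density has Gaussian tails in $y'$, we may differentiate under the integral to get
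\[
2\epsilon\nabla D\phi(y)=-b(y),\qquad b(y)=\Cov\{Z,\phi(y')|y\}.
\]
Let $\psi=(\Gamma^{-1}b)^\T\bar Z$, the conditional linear regression of $B\phi$ on $\bar Z$. Then
\begin{equation}\label{eq:b}
\EE|b|^2\le\EE(b^\T\Gamma^{-1}b)=\|\psi\|^2=\|B\phi\|^2-\|B\phi-\psi\|^2 .
\end{equation}

By independence of $x$ and $u$, the law of $y$ has Poincar\'e constant at most $1/m+4\epsilon^2/3$. Hence
\[
\|\phi\|^2=\|D\phi\|^2+\|B\phi\|^2\le\Big(\frac1{4\gamma^2}+\frac13\Big)\EE|b|^2+\|B\phi\|^2\le\gamma^{-2}\|B\phi\|^2,
\]
using $\gamma\le1/2$. Bounded functions are dense, so $\Lambda\ge\gamma^2$.

Next condition on $y'$. Then $y=y'+2\epsilon u$, and the negative log-density of $u$ again has Hessian $M_+$. By (\ref{BL}), (\ref{eq:jensen}) and (\ref{eq:b}),
\[
\langle D\phi,\Lambda D\phi\rangle=\EE\,\Var\{D\phi(y)|y'\}\le\EE(b^\T M_+^{-1}b)\le\|\psi\|^2+2\eta^2\|B\phi\|^2 .
\]
The left side equals $\|B\phi\|^2-\|\Lambda\phi\|^2$, because $D^2=1-\Lambda$. The last equality in (\ref{eq:b}) completes the proof. \hfill$\Box$

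\subsection{The conditional distributions are nearly normal}

\begin{lem}\label{S3}
Let $r=C_2\eta\ell$, for a suitable $C_2\ge1$. There is a set of ``good'' $y$, of probability at least $1-\me^{-2\ell}$, on which
\[
G_y(|\log p|>r)\le\me^{-4\ell},\qquad\nu_y(|\log p|>r)\le2\me^{-2\ell},\qquad\EE_{\nu_y}|\nabla R_y|^2\le r^2 .
\]
\end{lem}

\noindent{\it Proof.}
The score of $\nu_y$ has mean zero, that is,
\begin{equation}\label{eq:score}
\EE(u-g|y)=-\EE(\nabla R_y|y).
\end{equation}
With (\ref{eq:gradR}), this gives $|Sg|\le(1+\eta)\EE(|Su|\,|\,y)$. Applying (\ref{eq:Su}) to $q$ yields $\|Sg\|_{L^s}\le C\delta\sqrt s$. Call $y$ good if $|Sg|\le C_1\delta\sqrt\ell$. For large $C_1$, Markov's inequality with $s=2\ell$ gives the stated probability.

Fix a good $y$ and take expectations under $G_y$. Since $|Su|\le|Sg|+|S\xi|$, we have $\|\nabla R_y\|_{L^s}\le C\eta(\sqrt\ell+\sqrt s)$. By (\ref{AS}), the function $\bar R=R_y-\EE R_y$ satisfies $\|\bar R\|_{L^s}\le C\eta(\ell+s)$ for $s\ge1$. Using $\ell+j\le2\ell j$ and $j!\ge(j/\me)^j$, we find
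\begin{equation}\label{eq:exp}
\EE\,\me^{2|\bar R|}\le1+\sum_{j\ge1}(C\eta\ell)^j\le1+C\eta\ell\le2 .
\end{equation}
Now $p=\me^{-\bar R}/\EE\me^{-\bar R}$, and $1\le\EE\me^{-\bar R}\le1+C\eta\ell$. Hence $\EE p^2\le2$ and $|\log p|\le|\bar R|+C\eta\ell$. Markov's inequality with $s=4\ell$ gives the first claim. The other two follow by the Cauchy--Schwarz inequality, the last in the form $\EE_{\nu_y}|\nabla R_y|^2\le\sqrt2\|\nabla R_y\|_{L^4}^2\le C\eta^2\ell$. \hfill$\Box$

\subsection{The comparison operator}

From now on, $c_0$ is so small that $r\le\gamma/20000$. For each $y$, define $Of=p^{-1/2}Q(p^{1/2}f)$. This operator on $L^2(\nu_y)$ is unitarily equivalent to $Q$ on $L^2(G_y)$, and hence is a self-adjoint contraction. Let
\[
\tilde T=\begin{cases}\Pi+(1-\Pi)O(1-\Pi)&\text{for good }y,\\ \Pi-c(1-\Pi)&\text{otherwise.}\end{cases}
\]

\begin{lem}\label{S4}
The operator $\tilde T$ satisfies the conditions of Lemma~\ref{S1}. For bounded $f$,
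\begin{equation}\label{eq:pert}
\|(T-\tilde T)f\|\le5r\|f\|+C\me^{-\ell}\|f\|_\infty .
\end{equation}
\end{lem}

\noindent{\it Proof.}
Fix a good $y$, and write $\|\cdot\|_\nu$ and $\|\cdot\|_G$ for the $L^2$ norms under $\nu_y$ and $G_y$. Let $h=p^{1/2}-1$. Lemma~\ref{S3} gives $\|\nabla h\|_G\le r/2$. By (\ref{BL}),
\[
\|h\|_G^2=2(1-\EE_Gp^{1/2})\le2\Var_G(p^{1/2})\le r^2/2 .
\]
For a unit vector $v$ and a compactly supported $f\in C^1$, Gaussian integration by parts gives $\|(v^\T\xi)f\|_G^2=\|f\|_G^2+2\EE_G\{(v^\T\xi)f\,v^\T\nabla f\}$. Hence $\|(v^\T\xi)f\|_G\le\|f\|_G+2\|\nabla f\|_G$. By truncation this applies to $h$, so that for any $v$,
\begin{equation}\label{eq:hv}
\|p^{-1/2}-1\|_\nu=\|h\|_G\le r,\qquad\|(p^{-1/2}-1)v^\T\xi\|_\nu=\|hv^\T\xi\|_G\le2r|v| .
\end{equation}

First, we bound the norm of $\tilde T(1-\Pi)$. The operator $O$ fixes the unit vector $p^{-1/2}$ and has norm $c$ on its orthogonal complement. If $\EE_\nu f=0$, then $|\langle f,p^{-1/2}\rangle_\nu|\le r\|f\|_\nu$ by (\ref{eq:hv}). Since $1-c^2\ge3\gamma/2$,
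\[
\|Of\|_\nu^2\le\{1-(1-c^2)(1-r^2)\}\|f\|_\nu^2\le(1-\gamma)\|f\|_\nu^2 .
\]
Thus $\|\tilde T(1-\Pi)\|\le1-\gamma/2$, the case of other $y$ being immediate.

Second, let $\psi=a^\T\bar Z$ and $v=\bar M_-a$, so that $|v|\le|a|$. The function $\psi-v^\T(\xi-\EE_\nu\xi)$ has mean zero, and its gradient $(M_--\bar M_-)a$ has length at most $2\eta|a|$. Its norm is at most $3r|a|$ by (\ref{BL}). Also $|\EE_\nu\xi|\le r$ by (\ref{eq:score}). With (\ref{eq:hv}), we get $\|\psi-p^{-1/2}v^\T\xi\|_\nu\le6r|a|$. The function $p^{-1/2}v^\T\xi$ has norm $|v|$ and is an eigenfunction of $1+O$ with eigenvalue $\gamma$. As $\Gamma\ge I/6$,
\[
\|(1+\tilde T)\psi\|_\nu\le\|(1+O)\psi\|_\nu\le(\gamma+12r)|a|\le5\gamma\|\psi\|_\nu .
\]
For other $y$, $(1+\tilde T)\psi=\gamma\psi$. Take $\psi$ from Lemma~\ref{S2}, and note that $\Lambda\ge\gamma^2$ implies $\gamma\|B\phi\|\le\|\Lambda\phi\|$. Then
\[
\|(1+\tilde T)B\phi\|\le2\|B\phi-\psi\|+5\gamma\|\psi\|\le2\|\Lambda\phi\|+(3\eta+5\gamma)\|B\phi\|\le8\|\Lambda\phi\| .
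\]
This extends from bounded $\phi$ to all of $\mathcal Y$ by continuity.

Third, we prove (\ref{eq:pert}). For good $y$, let $\chi$ be the indicator of $|\log p|\le r$, and decompose
\[
(T-O)f=(T-O)(1-\chi)f+(1-\chi)(T-O)\chi f+\chi(T-O)\chi f .
\]
By Lemma~\ref{S3}, the first term and $(1-\chi)T\chi f$ have norms at most $C\me^{-\ell}\|f\|_\infty$. So does $(1-\chi)O\chi f$, because
\[
\|(1-\chi)O\chi f\|_\nu=\|(1-\chi)Q(p^{1/2}\chi f)\|_G\le\me^{r/2-2\ell}\|f\|_\infty .
\]
If $\chi(u)=\chi(u')=1$, the ratio $\rho=p(u')/p(u)$ lies in $[\me^{-2r},\me^{2r}]$. Then both $|\min(1,\rho)-\sqrt\rho|$ and $1-\min(1,\rho)$ are at most $2r$. Treating accepted and rejected moves separately, we obtain
\[
|\chi(T-O)\chi f|\le2r\,\chi Q(\chi|f|)+\chi\{2r+Q(1-\chi)\}|f| .
\]
On $\{\chi=1\}$ the two norms differ by a factor of at most $\me^{r/2}$, and $Q$ contracts $\|\cdot\|_G$. The right side thus has norm at most $2r(\me^r+1)\|f\|_\nu+\me^{r/2-2\ell}\|f\|_\infty$. Altogether,
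\[
\|(T-O)f\|_\nu\le5r\|f\|_\nu+C\me^{-\ell}\|f\|_\infty .
\]
Since $T\Pi=\Pi T=\Pi$, we have $T-\tilde T=(1-\Pi)(T-O)(1-\Pi)$ for good $y$, and the same bound holds for $T-\tilde T$. Integrate over $y$. The remaining values of $y$ contribute at most $2\me^{-\ell}\|f\|_\infty$, because $T$ and $\tilde T$ contract each $L^2(\nu_y)$. \hfill$\Box$

\subsection{The initial momentum}

\begin{lem}\label{S5}
The law of $u_0$ in (\ref{eq:init}) is within total variation distance $\me^{-\ell}$ of a density $q_2$ with $\int q_2^2/q\le5$.
\end{lem}

\noindent{\it Proof.}
Let $A=\epsilon^2\nabla^2U(\bar x)$ and $q_0=\N(0,(I-A)^{-1})$. By (\ref{A2}),
\begin{equation}\label{eq:drift}
|\nabla\log(q/q_0)(u)|=|\epsilon\nabla V(\epsilon u)-Au|\le\epsilon^2|Su| .
\end{equation}
The argument leading to (\ref{eq:exp}) therefore applies to $\log(q/q_0)$ under $q_0$, and gives $\EE_{q_0}(q_0/q)^2\le4$.

Let $q_1$ be the law of $u_0$ when the drift in (\ref{eq:init}) is replaced by $Av_j$. It is centered normal. Along an eigenvector of $A$ with eigenvalue $\alpha\in[0,1/4]$, its variance is
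\[
\frac{(1+\alpha)^2}4\cdot\frac{2(1-\alpha^{2J})}{1-\alpha^2}+\frac12=\frac{1-(1+\alpha)\alpha^{2J}/2}{1-\alpha}.
\]
As $\alpha^{2J}\le1/(2k)$, we have $q_1/q_0\le\{1-1/(2k)\}^{-k/2}\le\sqrt2$.

Let $q_2$ be the law of $u_0$ when the true drift is used if $|Sv_j|\le C_3\delta\sqrt\ell$, and the linear drift otherwise. By (\ref{eq:drift}), this modified drift is within $C_3\eta\sqrt\ell$ of the linear one. Let $\mathcal L$ be the likelihood ratio of the modified path to the linear path. Conditioning step by step, and using $J+1\le3\ell$, gives
\[
\EE\mathcal L^4\le\exp\{3(J+1)C_3^2\eta^2\ell\}\le2
\]
under the linear recursion. In that recursion each $v_j$ is centered normal with variance at most $3I$. For large $C_3$, the event $|Sv_j|>C_3\delta\sqrt\ell$ thus has probability at most $\me^{-4\ell}$. Driven by the same noises, the true and modified recursions differ with probability at most $(\EE\mathcal L^2\cdot3\ell\me^{-4\ell})^{1/2}\le\me^{-\ell}$.

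Finally, $\EE_{q_1}(q_2/q_1)^4\le2$ by Jensen's inequality, so $\EE_{q_0}(q_2/q_0)^4\le6$. By the Cauchy--Schwarz inequality, $\int q_2^2/q=\EE_{q_0}\{(q_2/q_0)^2q_0/q\}\le\sqrt{24}$. \hfill$\Box$

\section{Proofs}

\subsection{Proof of Lemma~\ref{lem1}}

If the sampler is rejection-free at $\omega$, then $x^*$ has variance $1/\omega$ in stationarity. This means $\alpha(\omega)^2+\omega|b(\omega)|^2=1$. If this polynomial equation has infinitely many roots, it holds identically. Then $|b(\omega)|^2\le1/\omega$ for all $\omega>0$, which forces $b=0$.

\subsection{Proof of Theorem~\ref{thm1}}

(i) Let $(x',u')$ be the result of the update $T$ in Section~\ref{sec:rep}, so that $(x_1,u_1)=(x',-u')$. Since $T$ fixes $y$ and is reversible for each $\nu_y$, the vectors $(x_0,u_0,x',u')$ and $(x',u',x_0,u_0)$ have the same law in stationarity. Negating the last component of each gives generalized detailed balance. In particular, $(x_1,u_1)$ has the law of $(x_0,-u_0)$, which is $\pi(x,u)$ because $K$ is even.

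(ii) Suppose that $\pi=\N(\mu,\Omega^{-1})$ with $\epsilon^2\Omega\le(1-\theta)I$. Then $V(w)=w^\T\Omega w/2$ for any anchor, and $K(u)=u^\T(I-\epsilon^2\Omega)u/2$. Moreover,
\[
U(y-\epsilon u)=U(y)-u^\T g+\epsilon^2u^\T\Omega u/2 .
\]
Hence $R_y(u)=U(y)-|g|^2/2$ is free of $u$, and $\rho=1$ by (\ref{eq:rho}).

Conversely, suppose that $\rho\ge1$ always. Since $c<1$, the triple $(y,u_0,u')$ can take any value. So each $R_y$ is constant, which means
\begin{equation}\label{eq:conv}
U(y-\epsilon u)-U(y)+\epsilon u^\T\nabla U(y)=\tfrac12|u|^2-K(u).
\end{equation}
The left side is thus free of $y$. Differentiating it in $u$ shows that $\nabla U(y+w)-\nabla U(y)=\nabla U(w)-\nabla U(0)$ for all $y,w$. A continuous additive map is linear, so $U$ is quadratic. Its Hessian $\Omega$ is positive definite because $\me^{-U}$ is integrable. By (\ref{eq:conv}) and (\ref{eq:K}), $u^\T(I-\epsilon^2\Omega)u=2K(u)\ge\theta|u|^2$.

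\subsection{Proof of Corollary~\ref{cor1}}

By Theorem~\ref{thm1}, all proposals are accepted. The vector $z=(\Omega^{1/2}(x-\mu),(I-\epsilon^2\Omega)^{1/2}u)$ follows a linear Gaussian recursion with stationary law $\N(0,I)$. If $\Phi$ is its coefficient matrix, then $\|\Phi\|\le1$ and $z_n\sim\N(\Phi^nz_0,I-\Phi^n\Phi^{n\T})$.

Put $\beta=\sqrt c$. The matrix $\Phi$ splits into $2\times2$ blocks, one for each eigenvalue $\omega$ of $\Omega$. By (\ref{eq:prop}), a block has determinant $\beta^2$ and trace $(1+\beta^2)(1-2\epsilon^2\omega)$. Since
\[
|1-2\epsilon^2\omega|\le\frac{L-m}{L+m}=\frac{2\beta}{1+\beta^2},
\]
both eigenvalues have modulus $\beta$. The singular values are at most 1 and have product $\beta^2$, so their squares sum to at most $1+\beta^4$. The off-diagonal entry in the Schur form therefore has modulus at most $1-\beta^2$. Using $\beta\le\me^{-2/\sqrt\kappa}$ and $1-\beta^2\le4/\sqrt\kappa$, we get
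\[
b:=\|\Phi^n\|\le\beta^n+n(1-\beta^2)\beta^{n-1}\le\me^2(1+4n/\sqrt\kappa)\me^{-2n/\sqrt\kappa}\le14\me^{-n/\sqrt\kappa}.
\]
If $b^2\le1/2$, the Kullback--Leibler divergence of $z_n$ from $\N(0,I)$ is at most $b^2|z_0|^2/2+kb^4$, because $-t-\log(1-t)\le t^2$ on $[0,1/2]$. Here $|z_0|^2=2\{U(x_0)-U(\mu)\}$. Pinsker's inequality gives
\[
\TV(x_n,\pi)\le\sqrt2\,b\Big\{\sqrt k+\sqrt{U(x_0)-U(\mu)}\Big\}.
\]
This bound is trivial if $b^2>1/2$, and the result follows.

\subsection{Proof of Theorem~\ref{thm2}}

Let $\tilde P=\tilde TF$ and $N=\lceil500/\gamma\rceil$. By Lemmas~\ref{S1}, \ref{S2} and \ref{S4}, $\|\tilde P^N\|\le1/4$ on $\mathcal H$. Write
\[
P^N-\tilde P^N=\sum_{j=0}^{N-1}\tilde P^{N-1-j}(T-\tilde T)FP^j .
\]
The operator $\tilde P$ contracts $L^2$, while $P$ and $F$ contract both $L^2$ and $L^\infty$. Since $5rN\le1/4$, inequality (\ref{eq:pert}) shows that for bounded $f\in\mathcal H$,
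\[
\|P^Nf\|\le\tfrac12\|f\|+C\gamma^{-1}\me^{-\ell}\|f\|_\infty .
\]
Iterating, for $f=1_E(x)-\pi(E)$ and any measurable set $E$, we get $\|P^nf\|\le2^{-\lfloor n/N\rfloor}+C\gamma^{-1}\me^{-\ell}$.

By Lemma~\ref{S5}, the initial law is within $\me^{-\ell}$ of $\pi_0(x)q_2(u)$, whose density with respect to $\pi(x,u)$ has $L^2$ norm at most $3W$. Hence
\begin{equation}\label{eq:final}
\TV(x_n,\pi)\le3W\,2^{-\lfloor n/N\rfloor}+CW\gamma^{-1}\me^{-\ell}.
\end{equation}
Now fix $c_0$. By (\ref{eq:tune}), $\gamma^{-1}=\max\{2\sqrt\kappa,\delta\ell/(c_0m)\}$. As $\ell\me^{-\ell}\le\me^{-\ell/2}$, the last term in (\ref{eq:final}) is at most $Cc_0^{-1}W(\kappa+\delta/m)\me^{-\ell/2}$. For $C_0$ large, this is at most $\tau/2$, and the first term is at most $\tau/2$ for the stated $n$.

\subsection{Proof of Proposition~\ref{prop1}}

Let $\lambda$ be the stationary probability that the first coordinate changes sign in one iteration. The initial density is at most twice the stationary one, so $\TV(x_n,\pi)\ge1/2-2n\lambda$. It remains to bound $\lambda$.

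In stationarity, $(x_0,x^*)$ has a density $f(x,x')=\prod_if_i(x_i,x_i')$. Off the diagonal, the law of $(x_0,x_1)$ has a density which is symmetric and at most $f$, hence at most $\{f(x,x')f(x',x)\}^{1/2}$. By the Cauchy--Schwarz inequality in the first coordinate,
\[
\lambda\le\lambda_1\prod_{i\ge2}\iint\{f_i(s,s')f_i(s',s)\}^{1/2}\,\mathrm ds\,\mathrm ds',
\]
where $\lambda_1$ is the probability that the proposal changes the sign.

The first coordinate $s\sim\N(0,\kappa)$ is proposed to move to $(1-a/\kappa)s+t\zeta$. If $a\le\kappa/2$, a sign change requires $|s|\le2t|\zeta|$, which has probability at most $2t/\sqrt\kappa$. Otherwise $1\le2a/\sqrt\kappa$. In both cases $\lambda_1\le2(a+t)/\sqrt\kappa$.

For a coordinate with precision $\omega$, the density $f_i$ is centered normal. Its variance matrix has determinant $t^2/\omega$, and its two diagonal entries differ by $d_\omega=t^2-2a+a^2\omega$. Averaging this matrix with the one for the swapped pair gives determinant $t^2/\omega+d_\omega^2/4$. The double integral is therefore $\{1+\omega d_\omega^2/(4t^2)\}^{-1/2}$. Put $z=\max(|d_1|,|d_{1/2}|)/t$ and $j=\lfloor(k-1)/2\rfloor$. The product is then at most
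\[
(1+z^2/8)^{-j/2}\le(1+jz^2/8)^{-1/2}.
\]
Finally,
\[
a^2=2(d_1-d_{1/2})\le4zt,\qquad t^2=2a+2d_{1/2}-d_1\le4\sqrt{zt}+3zt .
\]
These imply $t\le\max(4z^{1/3},6z)$ and $a\le z+t$. Consequently,
\[
\lambda\le\frac{C(z^{1/3}+z)}{\sqrt\kappa\,(1+jz^2/8)^{1/2}}\le\frac C{\sqrt\kappa\,k^{1/6}} .
\]

\end{document}
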